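# Calibrated Likelihood Estimation of Average Treatment Effects on the Treated: Weight Concentration, Loss of Double Robustness, and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrated likelihood estimators of the average treatment effect on the treated (ATT) are recommended as doubly robust and resistant to extreme weights. We ask how much weight they can give to one subject when the outcome regression model is correct and the propensity score model is not. With one continuous covariate, all weights are of order $1/n$. With two, a single control can keep a fixed share of the total weight as $n\to\infty$, and the estimator is then inconsistent. This happens with bounded data, strict overlap, and an arbitrarily small error in the propensity score. With three covariates, the share can be arbitrarily close to one. We identify the share through a concave population problem and show, under nondegeneracy conditions, that consistency holds exactly when it is zero. The theory also covers multiply robust empirical likelihood estimators. More generally, calibration weights with a pole of order $r$ are always safe with $p$ continuous covariates if and only if $p\le r$. Finally, we give an exponentially calibrated estimator that is doubly robust, sample-bounded, and locally and intrinsically efficient.

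**Key words and phrases.** Average treatment effect on the treated; Calibration; Double robustness; Empirical likelihood; Intrinsic efficiency; Model misspecification; Multiple robustness.

## 1 Introduction

An estimator of a treatment effect is doubly robust if it is consistent whenever a propensity score (PS) model or an outcome regression (OR) model is correct. Augmented inverse probability weighting has this property, but can be unstable when some weights are large (Kang & Schafer 2007). A popular response is to use positive weights that maximize a likelihood and are calibrated to the fitted outcome regression (Qin & Zhang 2007; Tan 2010). Calibrating to several fitted models gives multiply robust estimators (Han & Wang 2013; Chan & Yam 2014). For the ATT, Shu & Tan (2018) combine likelihood calibration with an augmented PS model. Their Proposition 6 states that the resulting estimator is sample-bounded, locally and intrinsically efficient, and doubly robust.

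Under a correct OR model, calibration reduces the error of such an estimator to a weighted mean of regression errors. This mean tends to zero if the weight is spread over many subjects. Sample-boundedness does not ensure that it is. We therefore ask: *how much of the total weight can one subject receive?*

Our answer has four parts. First, the weights converge pointwise to a function whose total mass is $1-\kappa$, where $\kappa\ge0$ is determined by the population. If $\kappa=0$, the estimator is consistent. If $\kappa>0$, then under a nondegeneracy condition the missing mass is carried by a bounded number of subjects. In the simplest case, the limiting estimation error is $\kappa$ times the regression error of one subject.

Second, $\kappa>0$ does occur for the estimator of Shu & Tan, under all the regularity conditions that they list. It cannot occur with one continuous covariate, but can with two. Thus part (iii) of their Proposition 6 needs a further assumption, which restricts how the PS model may be wrong. Their regression estimators, and their results under a correct PS model, are unaffected.

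Third, the critical dimension is exactly the order of the pole in the weight function. It is one for empirical likelihood and two for Hellinger calibration.

Fourth, a single exponential calibration step has all the intended properties in every dimension.

The closest earlier work is of two kinds. Schennach (2007) showed that empirical likelihood loses root-$n$ convergence when misspecified moment functions are *unbounded*, and Ghosh & Chaudhuri (2019) studied the degeneracy of its weights under misspecification. In convex analysis, it is known that maximizing the Burg entropy under moment constraints can produce a singular measure, depending on the dimension (Borwein & Lewis 1993). This is the population mechanism behind $\kappa>0$, and it resembles Bose–Einstein condensation. To our knowledge, what is new here is the concentration on boundedly many subjects with bounded, estimated calibration variables, and the resulting failure of double and multiple robustness.

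## 2 Setup

We observe $n$ independent copies of $(Y,T,X)$, where $T$ is a binary treatment, $Y=Y^T$, and $T\perp Y^0\mid X$. The ATT is $\nu^1-\nu^0$, where $\nu^t=E(Y^t\mid T=1)$. Write
$$\pi(X)=P(T=1\mid X),\quad m_t(X)=E(Y\mid T=t,X),\quad q=E(T),\quad R_t=1\{T=t\}.$$
Let $\tilde E$ denote a sample average, and put $\hat q=\tilde E(T)$.

We recall the estimator of Shu & Tan (2018, Section 4.2). Let $\hat m_t=\Psi(\hat\alpha_t^\top g_t)$ be the fitted OR functions. Let $\tilde\pi$ be the fitted value from the logistic regression of $T$ on $(f,\hat m_0,\hat m_1)$, where the PS regressors $f(X)$ include 1. Put $\tilde\pi_1=\tilde\pi$, $\tilde\pi_0=1-\tilde\pi$, $\tilde o=\tilde\pi/(1-\tilde\pi)$, and
$$\tilde h=\tilde\pi(1-\tilde\pi)\,(f^\top,\hat m_0,\hat m_1,\tilde o,\tilde o\,\hat m_0)^\top ,$$
with redundant components removed.

The first step sets $\omega_1=\tilde\pi+\lambda^\top\tilde h$ and $\omega_0=1-\omega_1$. It maximizes $\tilde E\log\omega_T(X)$ over those $\lambda$ for which all $n$ arguments are positive, giving $\hat\lambda$ and $\hat\omega_t$. The second step refits the coefficients of $\tilde\pi(1-\tilde\pi_t)(1,\hat m_t)$ in $\omega_t$ to obtain calibration. The result has the form $\hat\nu=\sum_iW_iY_i$, where
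$$W_i=\frac{R_i\,\hat b(X_i)}{n\{\hat A(X_i)-\hat c^\top\hat v(X_i)\}^{r}},\qquad \sum_{i=1}^nW_i\hat v(X_i)=\hat\tau,\tag{1}$$
and the expression in braces is positive whenever $R_i=1$. Specifically, $\tilde\nu^t_{\rm lik}$ corresponds to $r=1$, $R=R_t$, and
$$\hat A=\frac{\hat\omega_t}{\tilde\pi(1-\tilde\pi_t)},\quad \hat b=\frac1{\hat q(1-\tilde\pi_t)},\quad \hat v=(1,\hat m_t)^\top,\quad\hat\tau=\frac{\tilde E(T\hat v)}{\hat q}.\tag{2}$$
Here we used the logistic score equation $\tilde E(\tilde\pi\hat v)=\tilde E(T\hat v)$.

We work under conditions that exclude heavy tails and lack of overlap.

**(B1)** $Y$ is bounded, $0<q<1$, and $X$ lies in a compact box $\mathcal X\subset\mathbb R^p$. In each treatment group, $X$ has a density on $\mathcal X$ that is bounded away from zero and infinity.

**(B2)** The functions $f,g_t,\Psi$ are three times continuously differentiable. The coefficients of $\hat m_t$ and $\tilde\pi$ converge at rate $n^{-1/2}$. The limit $h^\dagger$ of $\tilde h$ has linearly independent components.

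We denote the limit of $\tilde\pi$ by $\pi^\dagger$.

It costs little to treat (1) in general. Let $r>0$, let $R$ indicate one treatment group, and put $m(X)=E(Y\mid R=1,X)$. Let $\hat\tau$ be the mean of $\hat v$ over a target group, which is either the treated or the whole sample. The estimand $\nu$ is the population mean of $m(X)$ in that group. We call $\hat\nu$ a *calibration estimator of order $r$* if the following holds.

**(B3)** $(\hat A,\hat b,\hat v)$ is the value at $\vartheta=\hat\vartheta$ of a three times continuously differentiable function of $(x,\vartheta)$, where $\hat\vartheta$ is finite-dimensional and converges in probability. The limit $(A,b,v)$ has $b>0$, and the components of $v$ are linearly independent. The first two components of $\hat v$ are 1 and a fitted regression $\hat m$, which converges uniformly at rate $n^{-1/2}$.

We say that the OR model is correct if the limit of $\hat m$ is $m$. Proofs are in the Supplementary Material.

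## 3 Asymptotic theory and likelihood estimation

### 3.1 Concentration of the weights

Let $\Lambda(s)=\log s$ if $r=1$, and $\Lambda(s)=s^{1-r}/(1-r)$ otherwise. Define $\Lambda(0)$ as the limit from the right, and $\Lambda(s)=-\infty$ for $s<0$. With $\tau$ the limit of $\hat\tau$, put
$$G_c=A-c^\top v,\qquad L(c)=E\{R\,b\,\Lambda(G_c)\}+c^\top\tau .$$

**Proposition 1.** *Assume (B1).*

*(i) Under (B2), the choice (2) satisfies (B3).*

*(ii) Under (B3), $L$ has a unique maximizer $c^*$. Equation (1) has a unique solution with probability tending to one, and $\hat c\to c^*$ in probability.*

*(iii) Put $G^*=G_{c^*}\ge0$ and $w^*=b\,(G^*)^{-r}$. Then*
$$\kappa=1-E\{Rw^*(X)\}\tag{3}$$
*lies in $[0,1)$. It is zero if $G^*$ has no zero in $\mathcal X$.*

The multipliers therefore always converge. The difficulty is that their limit may be on the boundary of $\{c:G_c\ge0\}$, where it need not solve the population calibration equation.

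Call a zero $x^*$ of $G^*$ *nondegenerate* if it satisfies the usual strict conditions for a minimum on a box:

- the inward derivative is positive in each coordinate that is at an endpoint;
- the Hessian in the remaining coordinates is positive definite.

One assertion below also uses the following condition.

**(S)** Given $R=1$ and $X$, the outcome has a density with uniformly bounded Fisher information for location. The estimate $\hat\vartheta$ depends on the outcomes in this group only through $\sum_iR_ig(X_i)Y_i$, for some bounded vector $g$.

The second requirement holds for least squares and for generalized linear models with canonical links.

**Proposition 2.** *Assume (B1) and (B3), and suppose that the OR model is correct.*

*(i) If $\kappa=0$, then $\max_iW_i\to0$ and $\hat\nu\to\nu$ in probability. If $G^*$ has no zero, then $\max_iW_i=O_p(n^{-1})$ and $\hat\nu-\nu=O_p(n^{-1/2})$.*

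*(ii) Suppose that $\kappa>0$ and all zeros of $G^*$ are nondegenerate. There is a constant $K$ such that the sum of the $K$ largest weights converges in probability to $\kappa$. If (S) also holds, then $\liminf_nP(|\hat\nu-\nu|>\eta)>0$ for some $\eta>0$.*

*(iii) Suppose that $\kappa>0$ and that the only zero of $G^*$ is a nondegenerate one at a vertex $x^*$ of $\mathcal X$. Let $i^*$ minimize $G^*(X_i)$ among subjects with $R_i=1$. Then, without (S),*
$$W_{i^*}=\kappa+o_p(1),\qquad \max_{i\ne i^*}W_i=o_p(1),$$
$$\hat\nu-\nu=\kappa\{Y_{i^*}-m(X_{i^*})\}+o_p(1).$$
*If the conditional law of $Y$ is weakly continuous at $x^*$, then $\hat\nu$ converges in distribution to $\nu+\kappa\varepsilon$, where $\varepsilon$ has the law of $Y-m(X)$ given $R=1$ and $X=x^*$.*

Under (S) and nondegeneracy, consistency is thus equivalent to $\kappa=0$, and also to $\max_iW_i\to0$. In case (iii), the effective sample size $1/\sum_iW_i^2$ converges to the finite number $\kappa^{-2}$. The calibration equations hold exactly throughout, so checking balance on $\hat v$ cannot reveal the problem.

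### 3.2 Likelihood estimators of the ATT

If $G^*$ has a zero $x^*$, then $w^*(x)$ is at least a constant multiple of $|x-x^*|^{-r}$. For $p\le r$ this is not integrable, which contradicts Proposition 1(iii). Taking $r=1$ gives the following result.

**Corollary 1.** *Under (B1) and (B2) with $p=1$, the estimator $\tilde\nu^t_{\rm lik}$ is doubly robust for $t=0,1$.*

For $p\ge2$, it is not evident that $\kappa$ can be positive. Before the final calibration, the fitted propensity score has been adjusted for $\hat m_0$ twice: in the augmented logistic model and in the first likelihood step. The next result shows that these adjustments are not enough.

**Proposition 3.** *There are distributions and working models with the following properties. Conditions (B1) and (B2) hold, as do conditions (C1)–(C8) of Shu & Tan (2018). Linear OR models are correct in both groups. Nevertheless,*
$$\tilde\nu^0_{\rm lik}\ \to\ \nu^0+\kappa\varepsilon\quad\text{in distribution},$$
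*where $\kappa>0$ and $\varepsilon$ is uniform on $[-1,1]$, and $\tilde\nu^1_{\rm lik}-\tilde\nu^0_{\rm lik}$ is inconsistent for the ATT. For any $\eta>0$, one can arrange either of the following.*

*(i) $p=2$, the augmented PS model is linear logistic in both covariates, and $\sup_x|\pi(x)-\pi^\dagger(x)|<\eta$.*

*(ii) $p=3$ and $\kappa>1-\eta$.*

*In both cases, the hypotheses of Proposition 2(iii) continue to hold under all sufficiently small uniform perturbations of the two covariate densities.*

Part (i) shows that no bound on the size of the PS error alone restores double robustness. In part (ii), the estimate of $\nu^0$ is driven almost entirely by one control, however large the sample. The example for (i) also applies to the simplified estimator $\tilde\nu^0_{\rm lik2}$ of Shu & Tan (2018, Section 5).

## 4 Improved estimation

Intrinsic efficiency depends only on how the weights respond to small values of the multiplier. The failure above comes from a pole at a finite value. We can keep the former and remove the latter.

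For $t=0,1$, let $\check\lambda_t$ minimize the convex function
$$\tilde E\left[\frac{R_t\exp(\lambda^\top\tilde h/\tilde\pi_t)-\lambda^\top\tilde h}{1-\tilde\pi_t}\right],\tag{4}$$
and define
$$\check\nu^t=\frac1{\hat q}\,\tilde E\left[\frac{R_t\tilde\pi}{\tilde\pi_t}\exp(\check\lambda_t^\top\tilde h/\tilde\pi_t)\,Y\right].$$
This replaces both likelihood steps. It is an instance of exponential calibration with instrumental variables (Deville & Särndal 1992; Kim 2010), and is related to entropy balancing (Hainmueller 2012). The instrument $\tilde h/\tilde\pi_t$ is chosen to match the regression estimator $\tilde\nu^t_{\rm reg}$ of Shu & Tan.

**Proposition 4.** *Under (B1) and (B2), the following hold for every $p$.*

*(i) With probability tending to one, $\check\nu^t$ exists and is a convex combination of $\{Y_i:T_i=t\}$. Its largest weight is $O_p(n^{-1})$, even if both models are wrong.*

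*(ii) If the OR model for group $t$ is correct, then $\check\nu^t-\nu^t=O_p(n^{-1/2})$.*

*(iii) If the PS model is correct, then $\check\nu^t=\tilde\nu^t_{\rm reg}+o_p(n^{-1/2})$.*

Proposition 5 of Shu & Tan (2018) states that $\tilde\nu^t_{\rm reg}$ attains the nonparametric efficiency bound when both models are correct. It also states that $\tilde\nu^t_{\rm reg}$ has the smallest asymptotic variance in their class of augmented estimators when the PS model is correct. By (iii), $\check\nu^t$ shares both properties.

## 5 Extensions and comparisons

The choice $\hat A=\hat b=1$ in (1) gives calibration under those power divergences of Cressie & Read (1984) whose weights have a pole. Empirical likelihood has $r=1$, the Hellinger distance has $r=2$, and exponential tilting is the limit $r\to\infty$.

**Proposition 5.** *Fix $r>0$ and $p\ge1$. A correct OR model guarantees consistency of every calibration estimator of order $r$, under (B1) and (B3), if and only if $p\le r$. For $p>r$, inconsistency already occurs with $\hat A=\hat b=1$, $\hat v=(1,\hat m)^\top$, and a linear OR model.*

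The estimators of Qin & Zhang (2007) and Han & Wang (2013) have the form (1) with $r=1$. There $R$ indicates response, the target group is the whole sample, and $\hat v$ contains 1 and the fitted PS and OR functions. Their consistency under a correct OR model is usually argued by a law of large numbers at the limiting multiplier. By Proposition 2, conditions that justify this step must exclude $\kappa>0$, which is a substantive restriction on the response mechanism. Two exact calculations indicate its strength.

**A missing-data example.** Let $X$ be uniform on the unit square, let $m(X)=S=X_1+X_2$, and let the response probability be $\rho=0.05+0.2S^2$. Use empirical likelihood with a linear OR model and an intercept-only PS model. Since $E(S)=1$, $E(S^2)=7/6$ and $E(1/S)=2\log2$, Lemma 2 below gives
$$w^*=\frac1{S\,E(\rho)},\qquad \kappa=1-\frac{E(\rho/S)}{E(\rho)}=\frac{5-6\log2}{17}\approx0.049 .$$
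All response probabilities lie in $[0.05,0.85]$ and the OR model is correct. Yet one respondent keeps about 5% of the weight, and the effective sample size converges to about 408.

**The effect of dimension.** Let the controls be uniform on $[0,1]^p$ with $p\ge2$, let $m=S=p^{-1}\sum_jX_j$, and let the treated mean of $S$ be $\bar s\le1/2$. Write $E_0$ for expectation among controls. Empirical likelihood calibration on $(1,\hat m)$ has
$$\kappa=\{1-\bar s\,E_0(1/S)\}_+ .\tag{5}$$
Thus $\kappa$ is positive exactly when the treated mean falls below the harmonic mean among controls. In control standard deviations, the critical mean difference is 0.68, 0.45 and 0.36 for $p=2,3,4$. It is asymptotic to $(3p)^{-1/2}$ as $p\to\infty$.

## 6 Conclusion

Positive, exactly calibrated weights do not guarantee double robustness. With two or more continuous covariates, likelihood calibration can meet its constraints by leaning on a few subjects, whose noise never averages out. The largest normalized weight is therefore worth reporting. Exponential calibration avoids the failure with no first-order loss under a correct PS model.

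Our results have limits. We do not settle consistency when $\kappa>0$ and a zero of $G^*$ is degenerate. The examples in Proposition 3 establish extremes and are not meant to be typical, and $\kappa$ is small in part (i). We report no simulations. The limit in Proposition 2(iii) may be approached slowly for large $p$, since the subject nearest to a vertex is at distance of order $n^{-1/p}$.

# Supplementary Material

## I Technical details

### I.1 Preparation

We write $C$ for a finite constant that may change between occurrences. The first lemma covers both likelihood steps, so its functions may depend on $T$ as well as $X$.

**Lemma 1.** *Let $\mathcal O$ be the support of $(T,X)$ given $R=1$. Suppose that $\hat\tau\to\tau$, and that $(\hat A,\hat b,\hat v)\to(A,b,v)$ uniformly on $\mathcal O$, in probability. Suppose that the limits are continuous, $b>0$, and:*

*(a) $G_{c^\circ}>0$ on $\mathcal O$ for some $c^\circ$;*

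*(b) the components of $v$ are linearly independent on $\mathcal O$;*

*(c) $e^\top\tau<0$ for every $e\ne0$ with $e^\top v\le0$ on $\mathcal O$.*

*Then $L$ has a unique maximizer $c^*$. With probability tending to one, its sample version $L_n$ has a unique maximizer $\hat c$, which is the unique solution of (1). Moreover, $\hat c\to c^*$ in probability.*

**Proof.** The function $L$ is concave, is upper semicontinuous by Fatou's lemma, and is finite at $c^\circ$. By (b), it is strictly concave where finite. An unbounded superlevel set would contain a ray $c+se$, $s\ge0$, necessarily with $e^\top v\le0$. Since $\Lambda$ grows sublinearly, (c) gives $L(c+se)\to-\infty$, a contradiction. Thus $c^*$ exists and is unique.

Let $\Lambda_\delta$ equal $\Lambda$ on $[\delta,\infty)$ and its tangent at $\delta$ elsewhere. It is Lipschitz and decreases pointwise to $\Lambda$ as $\delta\downarrow0$. Define $L_\delta$ and $L_{n,\delta}$ using $\Lambda_\delta$.

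Fix a sphere $\mathcal S$ centered at $c^*$. By compactness, $\max_{\mathcal S}L_\delta\downarrow\max_{\mathcal S}L<L(c^*)$. Choose $\delta$ with $\max_{\mathcal S}L_\delta<L(c^*)$. For small $s>0$, the point $c'=(1-s)c^*+sc^\circ$ lies inside $\mathcal S$, has $\min G_{c'}>0$, and satisfies $L(c')>\max_{\mathcal S}L_\delta$ by concavity.

Now $L_n(c')\to L(c')$, while $L_n\le L_{n,\delta}\to L_\delta$ uniformly on $\mathcal S$. By concavity, $L_n$ is maximized inside $\mathcal S$ with probability tending to one. Since $\Lambda'(0+)=\infty$, all sample arguments of $\Lambda$ are positive at the maximizer. Its score equation is (1), and strict concavity gives uniqueness. □

**Lemma 2.** *Under the conditions of Lemma 1, suppose that $G_c\ge0$, $G_c(x^*)=0$, and*
$$E(R\,b\,G_c^{-r}v)+k\,v(x^*)=\tau$$
*for some $k\ge0$, where $v$ and $\tau$ have first component 1. Then $c=c^*$ and $\kappa=k$.*

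**Proof.** Integrability of $RG_c^{-r}$ makes $L(c)$ finite. If $G_{c'}\ge0$, concavity gives
$$L(c')-L(c)\le k\,(c'-c)^\top v(x^*)=-k\,G_{c'}(x^*)\le0 .$$
Hence $c=c^*$. The first component of the assumed equation gives $\kappa=k$. □

### I.2 Proof of Proposition 1

Apply Lemma 1 to the first likelihood step, with $R=\hat b=1$, $\hat A=\tilde\pi_T$, $\hat v=(1-2T)\tilde h$, $\tau=0$ and $c^\circ=0$. Condition (c) is vacuous, because both values of $T$ are supported at every $x$. Hence $\hat\lambda$ converges. Independence of the components of $h^\dagger$ implies that the limit of $\hat m_t$ is nonconstant. This proves (i).

For (ii), condition (a) holds because $v$ contains 1. Condition (c) holds because $\tau$ is the mean of $v$ under a positive density on $\mathcal X$.

For (iii), truncation removes the pole. For each $M<\infty$,
$$1\ge\sum_i\min(W_i,M/n)\to E\{R\min(w^*,M)\}$$
in probability. Letting $M\to\infty$ gives $\kappa\ge0$, and $w^*>0$ gives $\kappa<1$. If $\min G^*>0$, no truncation is needed, so $\kappa=0$. □

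### I.3 Proofs of Proposition 2 & Corollary 1

Put $\varepsilon_i=Y_i-m(X_i)$ and $W_i^*=R_iw^*(X_i)/n$. Write $\theta=(c,\vartheta)$, let $G_\theta$ be the corresponding function $A-c^\top v$, and put $\hat G=G_{\hat\theta}$. The weights are nonnegative, sum to one, and are calibrated on $\hat m$. Therefore
$$\hat\nu-\nu=\sum_iW_i\varepsilon_i+O_p(n^{-1/2}).\tag{S1}$$
Integrability of $w^*$ gives, in probability,
$$\sum_iW_i^*\to1-\kappa,\qquad\max_iW_i^*\to0,\qquad\sum_iW_i^*\varepsilon_i\to0.\tag{S2}$$
For every $\delta>0$, uniform convergence gives
$$\sum_{i:\,G^*(X_i)>\delta}|W_i-W_i^*|\to0.\tag{S3}$$

**Part (i).** By (S3), the total weight on $\{G^*\le\delta\}$ converges to $\kappa+E(Rw^*;G^*\le\delta)$. If $\kappa=0$, letting $\delta\downarrow0$ shows that $\sum_i|W_i-W_i^*|\to0$. The first assertion follows from (S1), (S2) and boundedness of the errors.

If $\min G^*>0$, the functions $R\,b_\vartheta G_\theta^{-r}$ are bounded and Lipschitz in $\theta$ near its limit $\theta^*$. Their products with $\varepsilon$ have mean zero and form a Donsker class (van der Vaart 1998, Example 19.7). This gives both rates.

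**Part (ii), local geometry.** Nondegenerate zeros are isolated, so there are finitely many. Fix one, $x^*$, with $j$ coordinates at endpoints, and put $\beta=j+(p-j)/2$. Use inward coordinates $y\in[0,\infty)^j$ and free coordinates $z\in\mathbb R^{p-j}$.

For $\theta$ near $\theta^*$, the implicit function theorem gives a point $x_\theta$ near $x^*$, on the same face, with $\nabla_zG_\theta(x_\theta)=0$. Parametrize a neighborhood $\mathcal U_\theta$ of $x_\theta$ by
$$x=x_\theta+(sy,\sqrt s\,z),\qquad \textstyle\sum_ky_k+|z|^2=1,\quad 0\le s\le s_0 .$$
Along these curves,
$$\frac{dG_\theta}{ds}=y^\top\nabla_yG^*(x^*)+\tfrac12z^\top\nabla^2_zG^*(x^*)z+o(1),$$
uniformly as $s_0\to0$ and $\theta\to\theta^*$. We may therefore fix $s_0$ and a neighborhood of $\theta^*$ on which this derivative lies between positive constants. Lebesgue measure factors as $s^{\beta-1}ds$ times a finite measure in $(y,z)$.

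Put $M_\theta=G_\theta-G_\theta(x_\theta)$. For events restricted to $\{R=1,X\in\mathcal U_\theta\}$ and small $a$, it follows that
$$C^{-1}a^\beta\le P(M_\theta\le a)\le Ca^\beta,\qquad P(|M_\theta-a|\le u)\le Cu\,a^{\beta-1}\quad(u\le a/2).\tag{S4}$$
Integrability of $w^*$ now forces $\beta>r$. Outside the neighborhoods of the zeros, $G_\theta$ is bounded away from zero.

**Part (ii), counting subjects.** Choose $\beta'>r$ smaller than the exponent $\beta$ of every zero, and put $s_n=n^{-1/\beta'}$. Cover the neighborhood of $\theta^*$ by a deterministic grid, of size polynomial in $n$, such that each $G_\theta$ is uniformly within $s_n$ of a grid function.

Treat one zero at a time, counting only subjects with $R_i=1$ and $X_i\in\mathcal U_\theta$. Put $a_n=(C_0\log n/n)^{1/\beta}$, so that $s_n=o(a_n)$. For large constants $C_0$ and $K_0$, the following hold simultaneously over the grid with probability tending to one.

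1. Some subject has $M_\theta(X_i)\le a_n$.
2. For each small $s$ of the form $2^ks_n$ with $k\ge0$, at most $C(ns^\beta+\log n)$ subjects have $M_\theta(X_i)\le s$.
3. If $G_\theta(x_\theta)\ge-2a_n$, at most $K_0$ subjects have $|G_\theta(X_i)|\le2s_n$.

Statements 1 and 2 follow from (S4), binomial tail bounds, and a union bound. For statement 3, (S4) bounds the probability for one subject by $p_n=C(s_n^\beta+s_na_n^{\beta-1})$. Since $\beta'<\beta$, we have $np_n=O(n^{-\epsilon})$ for some $\epsilon>0$. The probability of more than $K_0$ such subjects is at most $(np_n)^{K_0+1}$. For large $K_0$, its sum over the grid tends to zero.

Let $\theta$ be the grid point approximating $\hat\theta$. All the values $\hat G(X_i)$ are positive, so statement 1 gives $G_\theta(x_\theta)\ge-2a_n$. Applying statement 3 at every zero, the set
$$I_n=\{i:R_i=1,\ \hat G(X_i)\le s_n\}$$
has at most a fixed number $K$ of elements.

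A subject with $s<\hat G(X_i)\le2s$, where $s\ge s_n$, has $M_\theta(X_i)\le3s+2a_n$. By statement 2, the total weight near this zero with $s_n<\hat G\le2\delta$ is at most
$$C\sum_{s=2^ks_n\le2\delta}\frac{ns^\beta+\log n}{ns^r}\le C\delta^{\beta-r}+Cn^{r/\beta'-1}\log n .$$
The last term tends to zero. Combining this bound with (S3), letting $\delta\downarrow0$, and using (S2), we obtain
$$\sum_{i\notin I_n}|W_i-W_i^*|\to0,\qquad\sum_{i\in I_n}W_i\to\kappa,\qquad\hat\nu-\nu=\sum_{i\in I_n}W_i\varepsilon_i+o_p(1).\tag{S5}$$
This proves the assertion about the $K$ largest weights.

**Part (ii), inconsistency.** The weights depend on the outcomes, so we must exclude cancellation in (S5). Choose a deterministic $\delta_n\downarrow0$ so slowly that, with probability tending to one, $I_n$ is contained in
$$\mathcal N=\{i:R_i=1,\ G^*(X_i)\le\delta_n\}.$$
Then $|\mathcal N|=o_p(n)$ and $\hat\nu-\nu=D+o_p(1)$, where $D=\sum_{i\in\mathcal N}W_i\varepsilon_i$.

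Condition on all $(T_i,X_i)$ and on the outcomes with $R_i=0$. We may assume that $g$ has linearly independent components, and we write $g_i=g(X_i)$. By (S), the weights are functions of $S'+S''$, where
$$S'=\sum_{i\in\mathcal N}g_i\varepsilon_i=o_p(\sqrt n),\qquad S''=\sum_{i\notin\mathcal N}R_ig_i\varepsilon_i .$$
Let $\Gamma_n=\sum_{i\notin\mathcal N}R_ig_ig_i^\top$, so that $\Gamma_n/n$ has a positive definite limit. Shifting each error in $S''$ by $g_i^\top\Gamma_n^{-1}S'$ shifts $S''$ by $S'$.

A location shift $a$ of a density with Fisher information $J$ has squared Hellinger distance at most $Ja^2/4$. Given the errors in $\mathcal N$, the squared Hellinger distance between the laws of $S''$ and $S'+S''$ is therefore at most $CS'^\top\Gamma_n^{-1}S'=o_p(1)$.

Up to a vanishing error in total variation, we may thus compute the weights from $S''$ alone. They are then conditionally independent of the errors in $\mathcal N$. These errors have variances bounded away from zero, by the Cramér–Rao inequality. By (S5), $\sum_{\mathcal N}W_i^2\ge\kappa^2/(2K)$ with probability tending to one. Hence $\liminf E(D^2)>0$. Since $D$ is bounded, $\liminf P(|D|>2\eta)>0$ for some $\eta>0$.

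**Part (iii).** Here $\beta=p$ and $G^*(x)\ge C^{-1}|x-x^*|$ on $\mathcal X$. Uniform convergence of gradients gives
$$\hat G(x)-\hat G(x^*)=\{1+o_p(1)\}G^*(x)$$
uniformly in $x$.

Let $G_{(1)}\le G_{(2)}$ be the two smallest values of $G^*(X_i)$ with $R_i=1$. By the first bound in (S4), both are of exact order $n^{-1/p}$ in probability. By the second bound, applied conditionally on $G_{(1)}$, so is their difference. Since $\hat G(X_{i^*})>0$, every other subject in the group satisfies
$$\hat G(X_i)>\hat G(X_i)-\hat G(X_{i^*})\ge G_{(2)}-G_{(1)}-o_p(n^{-1/p}).$$
This exceeds $s_n$ with probability tending to one. Thus $I_n\subset\{i^*\}$, and (S5) gives the expansions. The index $i^*$ depends only on the treatments and covariates, and $X_{i^*}\to x^*$ in probability. This gives the limit law. □

**Corollary 1.** For $p=r=1$, the function $G^*$ has no zero, as noted in Section 3.2. Part (i) then covers a correct OR model. Under a correct PS model, the population score equations for both steps hold at $\lambda=0$ and $c=0$. Then $nW_i$ converges uniformly to $R_t\pi/(q\pi_t)$ evaluated at subject $i$, where $\pi_1=\pi$ and $\pi_0=1-\pi$. Consistency follows from the law of large numbers. □

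### I.4 Proof of Proposition 3

**A common construction.** Write $X=(U,Z)$, where $U\in[u_0,1]$ with $u_0\le-1$, and $Z$ has a density bounded away from zero and infinity on a box. We will choose smooth functions $\bar\pi(Z),\omega(Z)\in(0,1)$, regressors $f(Z)$ including 1, and a function $d(Z)$.

Put $o=\bar\pi/(1-\bar\pi)$, $m_0=U$, and $m_1=\log o$. Fit both OR models by least squares on $(1,U,\log o)$, so that both are correct. Let $P(T=1\mid Z)=\omega$. Among the treated, let $E(U\mid Z)=d(Z)$. Among controls, let $U$ be independent of $Z$, with law
$$H_\sigma=(1-\sigma^2)\,\mathrm{Unif}[-\sigma,\sigma]+\sigma^2H,$$
where $H$ has mean zero and a density bounded away from zero and infinity on $[u_0,1]$. We require the following.

- **(a)** $E\{(\omega-\bar\pi)(f^\top,\log o)\}=0$.
- **(b)** $(\omega-\bar\pi)/\{\bar\pi(1-\bar\pi)\}$ is in the span of $(f,\log o,o)$, whose components are linearly independent.
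- **(c)** $E(d\bar\pi)=E(d\bar\pi^2)=E\{d\omega(1-\bar\pi)\}=0$, and $\Delta=E(d\omega)/q\in(0,1)$.
- **(d)** $A=(1-\omega)/\bar\pi^2$ attains its minimum $A_0$ only at a vertex $z^*$, where its inward derivatives are positive.

By (a) and the identity $E\{(T-\bar\pi)U\}=E\{d\omega(1-\bar\pi)\}=0$, the population logistic score equations hold at $\bar\pi$. Hence $\pi^\dagger=\bar\pi$.

By (b), $\omega=\bar\pi+\lambda^\top h^\dagger$ for some $\lambda$. At this point the population score of the first likelihood step is
$$E\left[\left\{\frac T\omega-\frac{1-T}{1-\omega}\right\}h^\dagger\right].$$
It vanishes for components of $h^\dagger$ that depend only on $Z$, by the definition of $\omega$. It vanishes for $\bar\pi(1-\bar\pi)U$ and $\bar\pi^2U$ by (c). Hence $\hat\omega_1\to\omega$.

For $t=0$, the limits in (2) are therefore $A$, $b=1/(q\bar\pi)$, $v=(1,U)^\top$ and $\tau=(1,\Delta)^\top$. Put $B=(1-\omega)/(q\bar\pi)$, and note that $E(B/A)=E(\bar\pi)/q=1$. Let $E_\sigma$ denote expectation with $U\sim H_\sigma$ independent of $Z$. For $c>0$, consider
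$$G=A(Z)-A_0+c(1-U).$$
Its only zero is the nondegenerate vertex $(1,z^*)$. The equations of Lemma 2 are equivalent to
$$E_\sigma\{B(1-U)/G\}=1-\Delta,\qquad k=\Delta-E_\sigma(BU/G).\tag{S6}$$

The left side of the first equation is continuous in $c$ and tends to zero as $c\to\infty$. At $c=A_0/2$, it tends to $E\{B/(A-A_0/2)\}>1$ as $\sigma\to0$. For small $\sigma$, it therefore has a solution $c>A_0/2$. Since $E_\sigma(U\mid Z)=0$,
$$E_\sigma(BU/G)=E_\sigma\left\{\frac{cBU^2}{(A-A_0+c)G}\right\}\le E_\sigma(BU^2/G)\le C\sigma^2 .$$
For the last bound, on the first component of $H_\sigma$ we have $U^2\le\sigma^2$ and $G$ bounded below. On the second, $1/G\le C/|x-(1,z^*)|$, which is integrable because $p\ge2$. The constant $C$ does not depend on $\sigma$ or $d$. By Lemma 2,
$$\kappa\ge\Delta-C\sigma^2\quad\text{whenever the right side is positive}.\tag{S7}$$

**Part (i).** Let $Z$ be uniform on $[0,1]$, $\bar\pi=\mathrm{expit}(Z)$, $f=1$, $u_0=-1$, and $H=\mathrm{Unif}[-1,1]$. The augmented PS regressors then span $(1,U,Z)$.

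Let $e=e^Z-e_0-e_1Z$ be the residual from the population least squares fit of $e^Z$ on $(1,Z)$ with weight $\bar\pi(1-\bar\pi)$. Since $e^Z$ is increasing, $e_1>0$. Put
$$\omega=\bar\pi+\delta\,\bar\pi(1-\bar\pi)\,e .$$
For small $\delta>0$, conditions (a), (b) and (d) hold.

The function $\omega$ is not in the span of $\{\bar\pi,\bar\pi^2,\omega(1-\bar\pi)\}$. Otherwise $\omega$, and hence $Z=\mathrm{logit}\,\bar\pi$, would be a rational function of $\bar\pi$. Let $d_0$ be the least squares residual of $\omega$ on that span, scaled so that $\sup|d_0|=1$. Among the treated, give $U$ the conditional density $1+\delta d_0(Z)\,\mathrm{sign}(U)$ relative to $H_\sigma$.

Then $d=\delta d_0E_\sigma|U|$ satisfies (c). Since $E_\sigma|U|\ge\sigma/2$, the quantity $\Delta$ is at least a positive multiple of $\sigma$. By (S7), $\kappa>0$ for small $\sigma$. Bayes' formula gives $\sup|\pi-\bar\pi|=O(\delta)$ uniformly in $\sigma$.

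With $f=1$, the estimator $\tilde\nu^0_{\rm lik2}$ differs only by omitting $\tilde\pi(1-\tilde\pi)\hat m_0$ from $\tilde h$. This does not change $\omega$ or any later step.

**Part (ii).** Let $\delta<1/4$, and let $Z=(Z_1,Z_2)$ range over $[\delta,1-\delta]\times[\delta^3,1-\delta^3]$. Take $\bar\pi=Z_1$ and $\omega=Z_2$, so that (d) holds. Give $Z_1$ a density symmetric about $1/2$.

Let $e(Z_1)$ be the least squares residual of $o$ on $(1,\log o)$, scaled so that $\sup|e|=\delta^3$. Give $Z_2$ the conditional mean and variance
$$\mu=Z_1+e(Z_1),\qquad (1-\delta)Z_1(1-Z_1).$$
This variance is strictly below the largest possible value, $(\mu-\delta^3)(1-\delta^3-\mu)$. It is therefore attained by conditional densities bounded away from zero and infinity.

Put $\phi=(\omega-\bar\pi)/\{\bar\pi(1-\bar\pi)\}$. Since $E\{(\omega-\bar\pi)o\}=E(eo)>0$, we can define
$$f=\left(1,\ \phi-\frac{E\{(\omega-\bar\pi)\phi\}}{E\{(\omega-\bar\pi)o\}}\,o\right)^\top .$$
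Then (a) and (b) hold. Take
$$d=(1-\delta)\frac{(Z_2-\mu)(2Z_1-1)}{1-Z_1}.$$
Considering $Z_1\ge1/2$ and $Z_1<1/2$ separately shows that $-1/\delta\le d\le1-\delta$. With $u_0=-2/\delta$, this conditional mean is attained by treated densities bounded away from zero and infinity.

The first two equations in (c) follow from $E(d\mid Z_1)=0$. By symmetry and $q=1/2$,
$$E\{d\omega(1-\bar\pi)\}=(1-\delta)^2E\{Z_1(1-Z_1)(2Z_1-1)\}=0,$$
$$\Delta=(1-\delta)^2E\{(2Z_1-1)^2\}.$$
Taking $\delta$ small and concentrating $Z_1$ near its endpoints gives $\Delta>1-\eta/2$. Then (S7) gives $\kappa>1-\eta$ for small $\sigma$.

**Completion.** In both examples, all variables are bounded, the design matrices are nonsingular, and the fitted propensity scores have limits inside $(0,1)$. Thus (B1), (B2) and (C1)–(C8) hold.

The value of $\kappa$ does not depend on the error laws. Take independent errors, uniform on $[-1,1]$ for controls and on $[-\kappa/2,\kappa/2]$ for the treated. Proposition 2(iii) gives the limit of $\tilde\nu^0_{\rm lik}$. By (S1), $|\tilde\nu^1_{\rm lik}-\nu^1|\le\kappa/2+o_p(1)$, so the ATT estimator is inconsistent.

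Finally, perturb the covariate densities uniformly. The logistic coefficients vary continuously by the implicit function theorem. The two population multipliers vary continuously by the proof of Lemma 1, with perturbed expectations in place of sample averages. The perturbed $G^*$ is nonnegative and close in $C^1$ to the original, so it is at least $C^{-1}|x-x^*|$. Dominated convergence in (3) shows that $\kappa$ stays positive. Hence $G^*$ still has a zero, which must be the nondegenerate vertex $x^*$. □

### I.5 Proof of Proposition 4

Put $z=\lambda^\top h^\dagger$. Given $X$, the expectation of the limiting integrand in (4) is
$$\{P(T=t\mid X)\exp(z/\pi_t^\dagger)-z\}/(1-\pi_t^\dagger)\ \ge\ |z|-C .$$
The population objective is thus coercive, smooth and strictly convex on the whole space. By convexity, $\check\lambda_t$ exists with probability tending to one and converges to the unique minimizer. The weights are then positive and uniformly $O_p(n^{-1})$.

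The score equation for (4) is
$$\tilde E\left[\left\{\frac{R_t}{\tilde\pi_t}\exp(\check\lambda_t^\top\tilde h/\tilde\pi_t)-1\right\}\frac{\tilde h}{1-\tilde\pi_t}\right]=0.\tag{S8}$$
The vector $\tilde h/(1-\tilde\pi_t)$ spans $\tilde\pi(1,\hat m_t)$. Hence the weights sum to one and reproduce the treated mean of $\hat m_t$. This proves (i) and gives (S1). Part (ii) follows from the Donsker argument used for Proposition 2(i).

For (iii), recall that $\tilde\nu^t_{\rm reg}=\tilde E(\tilde\eta_t-\tilde\beta_t^\top\tilde\xi_t)/\hat q$, where
$$\tilde\eta_t=\frac{R_t\tilde\pi Y}{\tilde\pi_t},\qquad\tilde\xi_t=\left(\frac{R_t}{\tilde\pi_t}-1\right)\frac{\tilde h}{1-\tilde\pi_t},$$
$$\tilde\beta_t=\hat J^{-1}\tilde E(\tilde\xi_t\tilde\eta_t),\qquad\hat J=\tilde E\left\{\frac{R_t\tilde h\tilde h^\top}{\tilde\pi_t^2(1-\tilde\pi_t)}\right\}.$$
Under a correct PS model, the population minimizer is zero and $\tilde E(\tilde\xi_t)=O_p(n^{-1/2})$. Expanding (S8) gives $\check\lambda_t=-\hat J^{-1}\tilde E(\tilde\xi_t)+o_p(n^{-1/2})$. Since $\tilde\xi_t=\tilde h/\tilde\pi_t$ when $R_t=1$,
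$$\hat q\,\check\nu^t=\tilde E(\tilde\eta_t)+\check\lambda_t^\top\tilde E(\tilde\xi_t\tilde\eta_t)+o_p(n^{-1/2})=\hat q\,\tilde\nu^t_{\rm reg}+o_p(n^{-1/2}).\qquad\square$$

### I.6 Proof of Proposition 5 and derivation of (5)

If $p\le r$, then $G^*$ has no zero, and Proposition 2(i) applies.

If $p>r$, use the design preceding (5), with independent, bounded, nondegenerate errors. Then $E_0(S^{-r})<\infty$. Take $G$ proportional to $S$, with the constant chosen so that $E(RG^{-r}S)=\bar s$. By Lemma 2, applied at the origin,
$$\kappa=1-\bar s\,E_0(S^{-r})/E_0(S^{1-r})$$
whenever this is nonnegative. It is positive for small $\bar s$, which (B1) permits. Proposition 2(iii) then gives inconsistency.

For $r=1$, this proves (5) when $\bar s\le1/E_0(1/S)$. As $a$ runs from 0 to $\infty$, the mean of $S$ under weights proportional to $1/(S+a)$ moves continuously from $1/E_0(1/S)$ to $1/2$. Every remaining value of $\bar s$ therefore has an interior solution, with constant weights at $\bar s=1/2$, and so has $\kappa=0$.

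Finally, $\mathrm{var}_0(S)=1/(12p)$ and
$$E_0(1/S)=2+4E_0\{(S-1/2)^2/S\}=2+\frac{2}{3p}+o(p^{-1}).$$
Hence the critical standardized difference, $\sqrt{12p}\,\{1/2-1/E_0(1/S)\}$, is asymptotic to $(3p)^{-1/2}$. □
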